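\documentclass[a4paper,onecolumn]{IEEEtran}
\usepackage{cite,amsmath,amssymb,amsthm}
\newtheorem{thm}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Pp}{\mathbb{P}}
\newcommand{\Db}{\overline{\Delta}}
\newcommand{\Ds}{\Delta_{\mathrm{syn}}}
\newcommand{\Da}{\Delta_{\mathrm{asy}}}
\newcommand{\Dp}{\Delta_{\mathrm{Poi}}}
\allowdisplaybreaks
\begin{document}

\title{Age of Information: The Value of a Common Clock to Redundant Sensors}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study $n$ sensors that report one process to a monitor over dedicated non-preemptive channels. Service times are independent, with arbitrary laws of finite positive mean, and each sensor learns only of its own deliveries. We ask how much average age of information (AoI) such sensors can save by sharing a clock and randomness. For identical channels the saving is at most an absolute constant factor. We determine the optimal AoI up to such a factor, for every $n$ and every service law, and independent Poisson sampling at suitably chosen rates achieves it. For non-identical channels the worst-case saving is polynomial in $n$. Poisson sampling is always within a factor $O(n^3)$ of optimal, and there are systems in which every asynchronous policy loses a factor $\Omega((n/\ln n)^{1/4})$. We also obtain an exact condition for the optimal AoI to be finite.
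\end{abstract}

\begin{IEEEkeywords}
Age of information, parallel queues, decentralized control, synchronization.
\end{IEEEkeywords}

\section{Introduction}
A remote monitor can act only on what it has received. The age of information (AoI) $\Delta(t)=t-u(t)$, where $u(t)$ is the generation time of the freshest delivered update, measures how stale that knowledge is \cite{kaul}. For a single non-preemptive channel, Sun et al.\ \cite{sun} found the sampling policy that minimizes the average AoI. Even under that policy, one long service blocks all updates. This is a basic reason to deploy redundant sensors.

Work on redundancy has mainly evaluated prescribed policies. Preemptive exponential servers were analyzed in \cite{yates,javani}. Yang et al.\ \cite{yang}, whose model is our starting point, computed the average AoI of two sensors with independent Poisson arrivals and dedicated M/M/1/1 channels. Zero-wait sensors were treated in \cite{dual,multi}. Bhati et al.\ \cite{bhati} used the fact that the age at the monitor is the minimum of the per-channel ages. Fidler et al.\ \cite{fidler} built tail bounds on this fact and accounted for the phases of periodic arrivals. Akar and Ulukus \cite{akar} showed that a source controlling two exponential servers gains by spacing its samples. Recent analyses cover the Erlang loss system \cite{erlang} and unreliable parallel servers \cite{dadlani}.

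These results do not say how far the architecture of \cite{yang} is from the best that separate sensors can do. Sensors that never communicate can still agree on a schedule. With a common clock they can stagger their samples, take turns, or rotate between primary and backup roles on many time scales. They also observe the same process, which gives them common randomness. To our knowledge, the optimal AoI over such policies has not been characterized for general service laws, even up to constants.

We prove three results, all for independent service times of finite positive mean and for feedback limited to a sensor's own channel.
\begin{itemize}
\item For arbitrary channels, a recursion on the service laws gives the optimal AoI up to a factor $O(n^3)$, together with Poisson rates that come this close to it (Theorem~\ref{thm1}). An exact finiteness condition follows.
\item For identical channels, a modified recursion does the same up to an absolute constant (Theorem~\ref{thm2}). The rates may have to be very unequal. In an example with mean service time $1$ and rare services of length $z$, the optimum has order $z^{2^{-n}}$ for large $z$, while equal rates give at least $z^{1/(n+1)}/(n+1)$.
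\item For non-identical channels, a polynomial loss is unavoidable. Periodically modulated Poisson sampling can beat every asynchronous policy by a factor $\Omega((n/\ln n)^{1/4})$ (Theorem~\ref{thm3}).
\end{itemize}
The constants are large, and we have not tried to optimize them.

Section II defines the model and the policy classes. Section III states and proves the results. Section IV gives examples, and Section V concludes.

\section{System Model}
Each of $n$ sensors has its own channel to the monitor. A channel holds at most one update, and service cannot be interrupted. The service times of sensor $i$ are i.i.d.\ copies of $Y_i\ge0$, with distribution function $F_i$ and mean $m_i\in(0,\infty)$. We write
\[
Q_i(x)=\E[Y_i;\,Y_i>x].
\]
The system starts empty with $\Delta(0)=0$, and the monitor keeps the freshest update it has received. The average AoI is $\Db=\limsup_{T\to\infty}T^{-1}\int_0^T\E\Delta(t)\,dt$.

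We consider three classes of policies.
\begin{itemize}
\item \emph{Synchronized policies.} The generation time of each update of sensor $i$ is any measurable function of a shared random element $\omega$, a private random element, and the earlier service times of sensor $i$. It may be infinite, and it cannot precede that sensor's previous delivery. The shared element, the private elements and all service times are independent. The element $\omega$ may contain the whole path of the monitored process.
\item \emph{Asynchronous policies.} These do not use $\omega$, and their sampling intensities become constant. That is, for some $\tau_i\in(0,\infty]$ and every $x>0$, the expected number of updates generated by sensor $i$ in $(t,t+x]$ tends to $x/\tau_i$ as $t\to\infty$. This covers independent sensors in steady state, such as periodic samplers with independent uniform phases.
\item \emph{Poisson policies.} As in \cite{yang}, sensor $i$ is offered samples by an independent Poisson process of constant rate $\lambda_i\ge0$. It discards those that find its channel busy.
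\end{itemize}
Poisson policies are asynchronous by Blackwell's renewal theorem. The infima of $\Db$ over the three classes therefore satisfy
\[
\Ds\le\Da\le\Dp .
\]
A controller that reacts to the states of all channels belongs to none of these classes.

\section{Optimal Average AoI of the Multi-Sensor System}
We first bound the tail of the age. We then treat arbitrary channels, identical channels, and the separation.

\subsection{Tail Bounds for AoI}
Condition on $\omega$. Let $\nu_i(I)$ be the expected number of updates that sensor $i$ generates in $I$, with $\nu_i=0$ at negative times. Let $G_i(t,x)$ be the probability that no update generated by sensor $i$ after $t$ is delivered by $t+x$. The sensors are conditionally independent, so (compare \cite{bhati,fidler,dadlani})
\[
G(t,x):=\Pp(\Delta(t+x)\ge x\mid\omega)=\prod_iG_i(t,x),\qquad t\ge0 .
\]
The integral $\int_0^T\E\Delta$ is the integral of $\E G$ over $\{t,x\ge0,\ t+x\le T\}$. Hence, if $t$ is an independent uniform point of $[0,T]$, then for every $h<\infty$,
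\begin{equation}\label{rep}
\limsup_{T\to\infty}\E\int_0^hG(t,x)\,dx\le\Db\le\limsup_{T\to\infty}\E\int_0^\infty G(t,x)\,dx .
\end{equation}

\begin{lemma}\label{lem1}
Under every synchronized policy, with expectations taken over $Y_i$ only,
\begin{align}
G_i(t,x)&\ge1-F_i(x)\,\nu_i(t,t+x],\label{idle}\\
G_i(t,x)&\ge\E\,\nu_i(t-(Y_i-x)^+,t],\label{busy}\\
\nu_i(t-z,t]\cdot\E\min(Y_i,z)&\le2z.\label{cap}
\end{align}
If sensor $i$ is offered a Poisson process of intensity $\lambda_i(\cdot)$, then
\begin{equation}\label{gamma}
G_i(t,3x)\le\Gamma_i(t,x):=\exp\Big(-\int_{t+x}^{t+2x}\lambda_i\Big)+\E\Big[\int_{t+x-Y_i}^{t+2x}\lambda_i;\ Y_i>x\Big].
\end{equation}
In particular, $\Gamma_i(t,x)\le e^{-x/\tau}+2Q_i(x)/\tau$ when $\lambda_i\equiv1/\tau$.
\end{lemma}
\begin{IEEEproof}
The service time of an update is independent of its generation time, so (\ref{idle}) is a union bound. The right side of (\ref{busy}) is the expected number of updates generated by time $t$ and still in service after $t+x$. There is at most one such update, and it blocks the channel throughout $(t,t+x]$. For (\ref{cap}), cut to length at most $z$ the services that begin in $(t-z,t]$. They are disjoint and lie in an interval of length $2z$.

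For (\ref{gamma}), attach a service time to every offered sample. Suppose a sample is offered at $s\in(t+x,t+2x]$. Either this sample or the update blocking it is served, and has generation time $u$ and service time $Y$ with $u\le s\le u+Y$. If $Y\le x$, it is generated after $t$ and delivered by $t+3x$. Otherwise $Y>x$ and $t+x-Y<u\le t+2x$. The second term of $\Gamma_i$ bounds the expected number of such samples.
\end{IEEEproof}

\begin{lemma}\label{lem2}
Let $\varphi,b_1,\dots,b_k\ge0$ be nonincreasing functions, let $\tau_1,\dots,\tau_k>0$, and put $\tau_{k+1}=\infty$. Then
\[
\int_0^\infty\varphi(x)\prod_{j=1}^k\min\{1,e^{-x/\tau_j}+b_j(x)\}\,dx\le\sum_{l=0}^k\int_0^{\tau_{l+1}}\varphi(x)\prod_{j\le l}b_j(x)\,dx .
\]
\end{lemma}
\begin{IEEEproof}
Expanding the factors in order bounds the product by $\sum_le^{-x/\tau_{l+1}}\prod_{j\le l}b_j(x)$. Moreover, $\int_0^\infty e^{-x/\tau}f(x)\,dx\le\int_0^\tau f(x)\,dx$ for every nonincreasing $f\ge0$.
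\end{IEEEproof}

\subsection{Arbitrary Channels}
Fix a target $a>0$ and an ordering $i_1,\dots,i_n$ of the sensors. Put $\tau_1=a$, and define $\tau_{k+1}$ successively by
\begin{equation}\label{ladder}
\int_0^{\tau_{k+1}}\prod_{j\le k}\frac{Q_{i_j}(x)}{\tau_j}\,dx=a .
\end{equation}
If the integral over $(0,\infty)$ is at most $a$, we say instead that the recursion \emph{terminates} at $k$. Informally, each sensor samples just often enough to cover the periods in which all its predecessors are blocked. Let $a^*$ be the infimum of the targets for which some ordering terminates at some $k\le n$, with $\inf\emptyset=\infty$.

\begin{thm}\label{thm1}
For every $n$ and all service laws of finite positive mean,
\[
\frac{a^*}{2^{13}n^3}\le\Ds\le\Dp\le24a^* .
\]
\end{thm}
\begin{IEEEproof}
Suppose the recursion terminates at $k$. Give sensor $i_j$ the rate $1/(4\tau_j)$ for $j\le k$, and switch off the others. Lemmas~\ref{lem1} and~\ref{lem2} give $\Db\le3\sum_{l\ge0}4\cdot2^{-l}a=24a$.

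For the lower bound, take $a<a^*$. Every sequence $(i_1,\dots,i_k)$ of distinct sensors then has a finite $\tau_{k+1}$. Fix a policy and $\omega$. Below, $T$ is large in a way that depends only on $a$ and the service laws. Write $Q_i^T(y)=\E[Y_i;\,y<Y_i\le T]$, and put
\[
\theta=\frac1{2n},\qquad\eta_j=(8n)^{-j},\qquad r_j=(8n)^{-j-2}\tau_j .
\]

\emph{Step 1: a sensor that is about to sample has usually sampled in the past.}
Fix $(i_1,\dots,i_j)$, and abbreviate $i=i_j$, $r=r_j$, $\eta=\eta_j$. Call $t$ \emph{active} if $\nu_i(t,t+r]\ge\theta$. Call an active $t\in[0,T]$ \emph{exceptional} if, for some integer $1\le N\le1+T/r$, at most $\eta N$ points of the block $t,t-r,\dots,t-(N-1)r$ are active.

We use the covering argument familiar from the maximal ergodic inequality. On a grid $u+r\mathbb Z$, remove the block of the latest remaining exceptional point, and repeat. The blocks are disjoint, lie in $[-T,T]$, and cover all exceptional points. So the grid has at most $\eta(2T/r+1)$ exceptional points. Integrating over $u\in[0,r)$, the exceptional set has measure at most $3\eta T$.

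If $t$ is active and not exceptional, take $N=\lfloor z/r\rfloor+1$ to obtain
\[
\nu_i(t-z,t]\ge\theta\Big(\frac{\eta z}r-1\Big)\ge\frac{\theta\eta z}{2r},\qquad\frac{2r}\eta\le z\le T .
\]
Using this with $z=Y_i/2$ in (\ref{busy}) gives
\begin{equation}\label{one}
G_{i_j}(t,x)\ge\frac{8n\,Q^T_{i_j}(y)}{\tau_j}\qquad\text{whenever }y\ge\max\{2x,\tau_j/16\}.
\end{equation}
Since $G_{i_j}\le1$, it also follows that $m_{i_j}\le2Q_{i_j}^T(0)\le2(\tau_j/16+\tau_j/8)\le\tau_j/2$.

\emph{Step 2: following the active sensors.}
There are at most $n^j$ sequences of length $j$, and $3\sum_{j\ge1}8^{-j}<1/2$. So at least half of all $t\in[0,T]$ are exceptional for no sequence. Fix such a $t$. Start from the empty sequence, and keep appending a new sensor for which $t$ is active. Suppose this stops at $(i_1,\dots,i_k)$. By (\ref{idle}), the remaining sensors contribute a factor of at least $1-n\theta=1/2$ to $G(t,x)$ for $x\le r_{k+1}$. If $k=0$, then $\int_0^{r_1}G\,dx\ge a/(2(8n)^3)$.

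Let $k\ge1$. For each $j\le k$, the bound $m_{i_j}\le\tau_j/2$ and (\ref{ladder}) give $\int_0^{\tau_j}\prod_{l\le j}(Q_{i_l}/\tau_l)\le a/2$. Hence $\tau_1<\dots<\tau_{k+1}$, and the interval $[\tau_k,\tau_{k+1}]$ contributes at least $a/2$ to (\ref{ladder}). For large $T$ it contributes at least $a/4$ with $Q^T$ in place of $Q$. Substituting $x=(8n)^{-k-3}y$ and using (\ref{one}),
\[
\int_0^{r_{k+1}}G(t,x)\,dx\ge\frac12(8n)^{-k-3}(8n)^k\frac a4=\frac a{8(8n)^3}.
\]
Now (\ref{rep}) gives $\Db\ge a/(2^{13}n^3)$.
\end{IEEEproof}

\begin{corollary}\label{cor1}
Each of $\Ds$, $\Da$ and $\Dp$ is finite if and only if $\int_0^\infty\prod_{i=1}^nQ_i(x)\,dx<\infty$.
\end{corollary}
\begin{IEEEproof}
If the integral is finite, Lemmas~\ref{lem1} and~\ref{lem2} give finite AoI for all positive Poisson rates. If it is infinite, no subproduct is integrable, because $Q_i\le m_i$. Then $a^*=\infty$.
\end{IEEEproof}

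\subsection{Identical Channels}
Let all channels have the same law, with mean $m$ and functions $F$ and $Q$. Put $H(a)=\int_0^aF(x)\,dx$. A small target requires several sensors at the fastest rate, so we modify the start of the recursion. For $H(a)>0$, put
\[
M=\lceil m/H(a)\rceil,\qquad b=\max\{a,2m\},\qquad\tau_1=\dots=\tau_M=b,
\]
and for $k\ge M$ define $\tau_{k+1}$ by
\begin{equation}\label{ladder2}
\int_0^{\tau_{k+1}}Q(x)^k\,dx=b\,\tau_1\cdots\tau_k .
\end{equation}
The recursion terminates at $k\ge M$ if $\int_0^\infty Q^k\le b\,\tau_1\cdots\tau_k$. Let $a_n$ be the infimum of the targets $a$ with $H(a)>0$ for which it terminates at some $k\le n$.

\begin{thm}\label{thm2}
There are absolute constants $c,C>0$ such that, for every $n$ and every common service law of finite positive mean,
\[
c\,a_n\le\Ds\le\Dp\le C\,a_n .
\]
\end{thm}

The proof must avoid the union bound over sensors, although the set of busiest sensors may keep changing. The next lemma does this. For $v\in[0,\infty)^n$, let $\Lambda_k(v)$ be the sum of all but the $k$ largest coordinates.

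\begin{lemma}\label{lem3}
Let $\nu_1,\dots,\nu_n$ be locally finite measures on $\mathbb R$, and let $0<\zeta_i'\le\zeta_i$. Put $v_i=\nu_i(t-\zeta_i,t]/\zeta_i$ and $v_i'=\nu_i(t-\zeta_i',t]/\zeta_i'$. Let $S(t)$ index the $k$ largest coordinates of $v$, with ties broken by index. If $t$ is uniform on $[0,T]$, then for $\varepsilon,\theta,x>0$ and $0<\eta\le1/4$,
\begin{align}
\Pp\Big(\Lambda_k(v)\le\varepsilon,\ \sum_{i\notin S(t)}\nu_i(t,t+x]\ge\theta\Big)&\le(k+1)\Big(\frac{\varepsilon x}\theta+\frac x{\zeta_{\min}}\Big)\Big(1+\frac{\zeta_{\max}}T\Big),\label{fwd}\\
\Pp\big(\Lambda_k(v)\le\eta\varepsilon,\ \Lambda_k(v')>\varepsilon\big)&\le4(k+1)\eta\Big(1+\frac{\zeta_{\max}}T\Big).\label{bwd}
\end{align}
\end{lemma}
\begin{IEEEproof}
We start with a packing bound. Take finitely many times $t_1<t_2<\cdots$ in $[0,T]$, durations $0<d_i\le\zeta_i$, and weights $w_{il}\ge0$ that vanish for $i\in S(t_l)$. Let
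\[
f_i(u)=\sum_l\frac{w_{il}}{d_i}\mathbf 1\{t_l\le u<t_l+d_i\},
\]
and suppose that $\sum_{i\notin S(t_l)}f_i(t_l)\le\phi$ for every $l$. The function $f_i$ increases only at times $t_l$ with $i\notin S(t_l)$, so $f_i\le\phi$ everywhere. Hence $\sum_if_i\le(k+1)\phi$ at every $t_l$, and therefore everywhere. Integrating,
\begin{equation}\label{pack}
\sum_{i,l}w_{il}\le(k+1)\phi\,(T+\zeta_{\max}).
\end{equation}

For (\ref{fwd}), let the $t_l$ be the points of a grid $u+x\mathbb Z$ at which the event holds. Take $d_i=\zeta_i$, and choose $w_{il}\le\nu_i(t_l,t_l+x]$ for $i\notin S(t_l)$ with $\sum_iw_{il}=\theta$. The earlier terms of $f_i(t_l)$ come from disjoint subintervals of $(t_l-\zeta_i,t_l]$. So we may take $\phi=\varepsilon+\theta/\zeta_{\min}$. By (\ref{pack}), the grid has at most $(k+1)\phi(T+\zeta_{\max})/\theta$ such points. Integrating over $u\in[0,x)$ proves (\ref{fwd}).

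For (\ref{bwd}), let $B\subset[0,T]$ be the event, with the countably many atoms of the $\nu_i$ removed. Let $O_i$ be the union of the open intervals $(t-\zeta_i/2,t)$ over all $t\in B$ with $i\notin S(t)$. Given finitely many $t_l\in B$, take $d_i=\zeta_i/2$. For $i\notin S(t_l)$, let $w_{il}$ be the $\nu_i$-mass of the part of $(t_l-\zeta_i/2,t_l)$ not already used for sensor $i$. Then $f_i(t_l)\le2v_i(t_l)$, so we may take $\phi=2\eta\varepsilon$. Countably many of the intervals cover each $O_i$, so (\ref{pack}) gives
\[
\sum_i\nu_i(O_i)\le2(k+1)\eta\varepsilon(T+\zeta_{\max}).
\]
For $t\in B$ we have $\sum_{i\notin S(t)}v_i'>\varepsilon$. The terms with $\zeta_i'>\zeta_i/2$ total at most $2\eta\varepsilon\le\varepsilon/2$. Therefore
\[
\frac\varepsilon2\le\sum_i\frac{\nu_i\big(O_i\cap(t-\zeta_i',t]\big)}{\zeta_i'}.
\]
Integrating over $B$ gives $\varepsilon|B|/2\le\sum_i\nu_i(O_i)$, which proves (\ref{bwd}).
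\end{IEEEproof}

\begin{IEEEproof}[Proof of Theorem~\ref{thm2}]
Scale time so that $m=1$. Then $Q\le1$, and $H$ is convex with $H(0)=0$ and $a-1\le H(a)\le a$.

\emph{Upper bound.} Suppose the recursion terminates at $k\le n$. If $a\ge2$, it coincides with (\ref{ladder}), and $\Dp\le24a$. Otherwise $b=2$. Give sensor $j\le k$ the rate $1/(8\tau_j)$, and switch off the others.

Each of the first $M$ sensors has rate $1/16$, so it is idle at any given time with probability at least $15/16$. Considering its next sample gives
\[
1-G_j(t,x)\ge\frac{15}{16}\cdot\frac{e^{-3}}{16}H(x)\ge\frac{H(x)}{400},\qquad x\le48 .
\]
Since $MH(x)\ge x/a$ for $x\ge a$, we get $\int_0^{48}G\,dx\le401a$. By (\ref{gamma}),
\[
\prod_{j\le M}G_j(t,3x)\le(2e^{-x/16})^M+(Q(x)/4)^M .
\]
The first term integrates to at most $16/M$ over $x\ge16$. Multiply the second term by the factors of the remaining sensors and apply Lemma~\ref{lem2}. The resulting integral is at most $\sum_{l\ge M}8\cdot2^{-l}b\le32/M$. As $1/M\le H(a)\le a$, we obtain $\Db\le401a+3\cdot48a=545a$.

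\emph{Lower bound.} Fix $a<a_n$ and a synchronized policy, and put $x_0=2^{-50}a$. We may assume $\Db<x_0/16$, since otherwise we are done. Then $F(x_0)>0$ by (\ref{rep}) and (\ref{idle}), and so $H(a)>0$. Let $t$ be uniform on $[0,T]$, with $T$ large. Put $A=\E\int_0^hG(t,x)\,dx$, where $h$ exceeds $a$ and all $\tau_k$ with $k\le n+1$. We show that $A\ge ca$.

\emph{Step 1: random windows.}
Let $U_1,\dots,U_n$ be uniform on $(1/2,1)$, independent of each other and of everything else. For $y>0$ with $Q(y)>0$, let $2\zeta_i(y)$ be the $U_i$-quantile of the probability measure
\[
Q(y)^{-1}\,z\,\mathbf 1\{z>y\}\,\Pp(Y\in dz).
\]
Put $v_i(y)=\nu_i(t-\zeta_i(y),t]/\zeta_i(y)$. The window length $\zeta_i(y)$ is nondecreasing in $y$ and is at least $y/2$. Also, $\E_Y\min(Y,\zeta_i)\ge\frac12\E_Y[Y;\,Y\le2\zeta_i]\ge\frac14$. Hence (\ref{cap}) and (\ref{busy}) give
\begin{equation}\label{win}
v_i(y)\le8,\qquad G_i(t,x)\ge\E_Y\big[\nu_i(t-Y/2,t];\,Y>y\big]\ge\frac{Q(y)}4\,\E_{U_i}v_i(y)\quad(x\le y/2).
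\end{equation}
We apply Lemma~\ref{lem3} conditionally on everything except $t$. By bounded convergence, its factors $1+\zeta_{\max}/T$ contribute only $o(1)$ terms.

\emph{Step 2: the total sampling rate is large.}
If $a\ge2^{27}$, put $y_0=a$ and $k_0=1$. Otherwise put $y_0=\min\{a,1/2\}$ and $k_0=64M$. In both cases $Q(y_0)>0$. In the first case this holds because $M=1$ and the recursion does not terminate at $1$.

Let $\theta=1/(2F(x_0))$. If $\sum_i\nu_i(t,t+x_0]<\theta$, then $G(t,x)\ge1/2$ for $x\le x_0$. Since $A<x_0/16$, this event has probability at most $1/8$. Next, $x_0F(x_0)\le H(2x_0)\le2^{-49}H(a)$ and $2x_0/y_0\le2^{-21}$. Thus (\ref{fwd}) with $k=0$ yields
\begin{equation}\label{base}
\Pp\big(\Lambda_0(v(y_0))>2^{40}/H(a)\big)\ge3/4 .
\end{equation}
If $a<2^{27}$, then $M\le2^{28}/H(a)$, so the event in (\ref{base}) implies $\Lambda_0(v(y_0))>9k_0$. Because $v_i\le8$, this forces $n>k_0$. It also forces $\Lambda_j(v(y_0))>1$ for all $j<k_0$. In both cases, then, $M\le k_0\le n$.

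\emph{Step 3: thresholds.}
Since $Q\le1$, (\ref{ladder2}) gives $\tau_{k+1}\ge b\tau_1\cdots\tau_k$ and $\int_0^{\tau_k}Q^k\le b\tau_1\cdots\tau_{k-1}$. Consequently, for $M\le k\le n$,
\begin{equation}\label{grow}
\frac{\tau_{k+1}}{\tau_k}\ge b^{2^{k-M}},\qquad Z_k:=\int_{\tau_k}^{\tau_{k+1}}Q^k\ge\frac b2\,\tau_1\cdots\tau_k .
\end{equation}
Put $D_j=2^{20(j+1)}$, $\eta_j=2^{-6j}$ and $\varepsilon_j=D_j/\tau_{j+1}$ for $0\le j\le n$. When $a<2^{27}$, set instead $\varepsilon_j=1$ for $j<k_0$. Then for $k_0\le k\le n$,
\begin{equation}\label{eps}
\varepsilon_k\le\frac{\eta_k\varepsilon_{k-1}}2,\qquad\prod_{j<k}\varepsilon_j\tau_{j+1}\ge\prod_{j<k}D_j=2^{10k(k+1)} .
\end{equation}
For $a\ge2^{27}$, this follows from (\ref{grow}) and $27\cdot2^{k-1}\ge21+6k$. For $a<2^{27}$, we have $k\ge64M$, and (\ref{grow}) gives
\[
\tau_{k+1}/\tau_k\ge2^{2^{k/2}}\ge2D_k/\eta_k,\qquad\tau_{k_0}\ge2^{2^{k_0/2}}\ge2^{10k_0(k_0+1)},
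\]
which suffices.

\emph{Step 4: the first sparse level.}
For $j<k_0$, put $y_j=y_0$. For $k_0\le k\le n$, draw $y_k$ independently with density $Q^k/Z_k$ on $[\tau_k,\tau_{k+1}]$, and put $x_k=\eta_ky_k/D_k$. The sequence $y_j$ is nondecreasing. Call level $j$ \emph{sparse} if $\Lambda_j(v(y_j))\le\varepsilon_j$. Level $n$ is always sparse. By Step 2, with probability at least $3/4$ no level below $k_0$ is sparse.

For $k\ge k_0$, let $S_k$ index the $k$ largest coordinates of $v(y_k)$. We exclude two kinds of events:
\begin{itemize}
\item level $k$ is sparse, but $\sum_{i\notin S_k}\nu_i(t,t+x_k]\ge1/2$;
\item some level $j<k$ is not sparse, but $\Lambda_j(v(y_k))\le\eta_k\varepsilon_j$.
\end{itemize}
By (\ref{fwd}) and (\ref{bwd}), their probabilities are at most $4(k+1)\eta_k+o(1)$ and $2k(k+1)\eta_k+o(1)$. Summed over $k$, they total less than $1/4$. For $k_0\le k\le n$, let $E_k$ be the event that $k$ is the first sparse level and no excluded event occurs. Then $\sum_k\Pp(E_k)\ge1/2$.

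On $E_k$, by (\ref{eps}), the $(j+1)$-th largest coordinate of $v(y_k)$ is at least
\begin{equation}\label{coord}
\frac{\Lambda_j(v(y_k))-\Lambda_k(v(y_k))}{k-j}\ge\frac{\eta_k\varepsilon_j}{2k},\qquad0\le j<k .
\end{equation}

\emph{Step 5: each $E_k$ costs age.}
Fix $k$ and write $p_i=\nu_i(t,t+x_k]$. Put $g_i=1-p_i$ if $p_i\le1/2$, and $g_i=Q(y_k)v_i(y_k)/4$ otherwise. Given $(\omega,t,y_k)$, the $g_i$ are independent, and their means are at most $G_i(t,x_k)$ by (\ref{idle}) and (\ref{win}).

In either case $g_i\ge Q(y_k)v_i(y_k)/16$. On $E_k$ we also have $\prod_{i\notin S_k}g_i\ge1/2$. So (\ref{coord}) gives
\[
\prod_ig_i\ge\frac12\,Q(y_k)^k\prod_{j<k}\frac{\eta_k\varepsilon_j}{32k}\qquad\text{on }E_k .
\]
Substitute $x=\eta_ky/D_k$ in the definition of $A$, and use (\ref{grow}) and (\ref{eps}):
\[
A\ge\frac{\eta_kZ_k}{D_k}\,\E\frac{G(t,x_k)}{Q(y_k)^k}\ge\frac{\eta_kZ_k}{D_k}\,\E\frac{\prod_ig_i}{Q(y_k)^k}\ge\frac b{c_k}\,\Pp(E_k),
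\]
where
\[
c_k=\frac{4D_k}{\eta_k}\Big(\frac{32k}{\eta_k}\Big)^k2^{-10k(k+1)}=2^{-4k^2+O(k\ln(k+1))}.
\]
The $c_k$ are absolute constants with a finite sum. Summing over $k$ gives $A\ge b/(2\sum_{k\ge1}c_k)$. Since $b\ge a$, (\ref{rep}) completes the proof.
\end{IEEEproof}

\subsection{Polynomial Gain for Non-Identical Channels}
\begin{thm}\label{thm3}
For every integer $K\ge2$ and every $n\ge2\lceil K\ln K\rceil+2$, there are $n$ service laws, each with finite support and positive mean, for which
\[
\Ds\le50\qquad\text{and}\qquad\Da\ge K^{1/4}/16 .
\]
The first bound is achieved by Poisson sampling with deterministic periodic intensities.
\end{thm}

The construction repeatedly adds a primary sensor and a backup, and runs them at full rate for a fraction $1/K$ of the time. The backup's long service lasts a whole period of the schedule. Its blocking probability therefore depends on its average rate, which is about $K$ times smaller than its rate when it is needed. An asynchronous policy cannot obtain this saving. After about $K\ln K$ additions, almost every time is covered by one of the pairs.

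\begin{IEEEproof}
Put $R=K^{1/4}/16$. For $\boldsymbol\tau$ with coordinates in $(0,\infty]$, define
\[
J_h(\boldsymbol\tau)=\int_0^h\prod_i\ell_i(x)\,dx,\qquad\ell_i(x)=\max\Big\{1-\frac{xF_i(x)}{\tau_i},\ \frac{\E(Y_i-x)^+}{\tau_i}\Big\}.
\]
Each $\ell_i$ is nonincreasing in $x$, and it does not decrease when $Y_i$ increases stochastically. By (\ref{rep})--(\ref{busy}) and Fatou's lemma, $\Da\ge\inf J_h$.

For positive, piecewise constant intensities with a common period, let $\Psi$ be the average over one period of
\[
\psi(t)=3\int_0^\infty\prod_i\min\{1,\Gamma_i(t,x)\}\,dx .
\]
Then $\Ds\le\Psi$ by (\ref{rep}) and (\ref{gamma}). We prove the following claim.

\emph{Claim.} Suppose a system of at least two sensors with finitely supported service laws has $\inf J_h>R$ for some $h$, and has such intensities with value $\Psi$. Then some system of the same kind with two more sensors has $\inf J_{h'}>R$ for some $h'$, and has intensities with value $\Psi'\le(1-1/K)\Psi+49/K$.

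The claim implies the theorem. Start with two sensors of constant service time $2R$ and intensity $1/R$, for which $\inf J_{2R}\ge2R$ and $\Psi\le9R$. After $\lceil K\ln K\rceil$ applications, $\Psi\le49+9R/K\le50$. To reach exactly $n$ sensors, add unused sensors whose constant service time exceeds the final $h$.

\emph{Step 1: the construction.}
Label the old sensors $2,\dots,L$ and the new ones $0,1$. Put $V=(L+2)^{L+1}$, and define
\[
\alpha_0=0,\qquad\alpha_l=(4LV)^{l-1}\ \ (1\le l\le L+1),\qquad\beta_l=\alpha_{l+1}-2\alpha_l\ \ (0\le l\le L).
\]
Thus $\beta_0=1$, all $\beta_l\ge1$, and $\alpha_{l+1}=\sum_{j\le l}(\alpha_j+\beta_j)$. Let $X\to\infty$, with $K$ and the old system fixed. Put
\[
s_0=1,\qquad s_1=X,\qquad s_l=K^{2^{l-2}}X^{\alpha_l}\ \ (2\le l\le L+1),\qquad W=s_{L+1}.
\]
These satisfy
\begin{equation}\label{sl}
s_{l+1}=K\prod_{j\le l}s_jX^{\beta_j},\qquad1\le l\le L .
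\end{equation}
Choose $\Pi\ge W^4$ such that $\Pi/K$ is a multiple of the old period.

Adding a \emph{stall} of length $z$ and weight $w$ means replacing the service time by $z$ with probability $w/z$. Different stalls occur on disjoint events. The new service laws are as follows.
\begin{itemize}
\item Sensor $0$ has service time $0$, with a stall of length $W$ and weight $X^{-\beta_0}$.
\item Sensor $1$ has service time $X^{1/2}$, with a stall of length $\Pi$ and weight $X^{-\beta_1}$.
\item Sensor $l\ge2$ has its old law with two added stalls. One has length $X^{\alpha_l/2}$ and weight $X^{-1}$. The other has length $W$ and weight $X^{-\beta_l}$.
\end{itemize}

\emph{Step 2: $\inf J_W>R$ for large $X$.}
Otherwise, along some sequence $X\to\infty$, there are vectors $\boldsymbol\tau$ with $J_W(\boldsymbol\tau)\le R'=R+o(1)$.

Suppose first that $\tau_0\to\infty$ along a subsequence. On $[0,h]$ we have $\ell_0\ge1-o(1)$ and $\ell_1\ge1$, and the old factors have not decreased. This contradicts $\inf J_h>R$ for the old system.

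So $\tau_0$ is bounded. Pass to a subsequence on which $\log_X\tau_i$, truncated to $[0,\alpha_{L+1}]$, converges to some $\sigma_i$ for each $i$. Then $\sigma_0=0$. Put $\beta_i(\xi)=1$ for $\xi<\alpha_i/2$, and $\beta_i(\xi)=\beta_i$ otherwise. For $0<\xi<\alpha_{L+1}$, we have
\[
\ell_i(X^\xi)\ge1-o(1)\ \text{ if }\sigma_i>\xi,\qquad\ell_i(X^\xi)\ge X^{-\sigma_i-\beta_i(\xi)-o(1)}\ \text{ if }\sigma_i\le\xi .
\]
Since $x\prod_i\ell_i(x)\le R'$ for $x\le W$, it follows that
\begin{equation}\label{expo}
\xi\le\sum_{i:\,\sigma_i\le\xi}\big(\sigma_i+\beta_i(\xi)\big),\qquad0<\xi<\alpha_{L+1}.
\end{equation}
We deduce that
\begin{equation}\label{sep}
\tfrac34\alpha_l\le\sigma_l\le V\alpha_l,\qquad1\le l\le L .
\end{equation}

For the upper bound, suppose $\sigma_l>V\alpha_l$. One of the intervals $\big((L+2)^j\alpha_l,(L+2)^{j+1}\alpha_l\big]$, $1\le j\le L$, contains no $\sigma_i$. Let $\xi$ be its right endpoint, so that $\xi<\alpha_{l+1}/2$. Sensor $l$ does not appear in (\ref{expo}). The $\beta$-terms therefore total at most $\beta_0+\dots+\beta_{l-1}+L\le(L+1)\alpha_l$. The $\sigma$-terms total at most $L(L+2)^j\alpha_l$. The sum is less than $\xi$, a contradiction.

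For the lower bound, let $d_l=\sum_{j\le l}(\sigma_j-\alpha_j)$. Letting $\xi\uparrow\alpha_{L+1}$ in (\ref{expo}) gives $d_L\ge0$. Suppose $d_j\ge0$ for all $j\ge l$, where $l\ge1$. For those $j$,
\[
\sigma_j\ge\alpha_j-LV\alpha_{j-1}\ge\tfrac34\alpha_j .
\]
So the sensors with $\sigma_i<\sigma_l$ are exactly those with $i<l$. Letting $\xi\uparrow\sigma_l$ in (\ref{expo}) gives $\sigma_l\le\alpha_l+d_{l-1}$, and hence $0\le d_l\le2d_{l-1}$. Downward induction proves (\ref{sep}).

Put $\tau_{L+1}=W$. By (\ref{sep}), $\tau_l/\tau_{l+1}\to0$ for $0\le l\le L$. Evaluate $x\prod_i\ell_i(x)\le R'$ at $x=\tau_l/2$, for $0\le l\le L+1$. Each factor with $j<l$ is at least $X^{-\beta_j}/(2\tau_j)$. For large $X$, the other factors have product at least $1/4$. Hence $u_l=2\tau_lX^{-\alpha_l}$ satisfies
\[
u_l\le16R'\prod_{j<l}u_j,\qquad\text{and so}\qquad u_l\le(16R')^{2^l}.
\]
At $l=L+1$ this reads $2K^{2^{L-1}}\le K^{2^{L-1}}+o(1)$, a contradiction.

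\emph{Step 3: the new intensities.}
They have period $\Pi$ and two phases.
\begin{itemize}
\item On $[0,\Pi/K)$, take $\lambda_l=1/(8s_l)$ for $0\le l\le L$.
\item On $[\Pi/K,\Pi)$, the old sensors use their old intensities. Take $\lambda_1=1/(8KX)$ and $\lambda_0=X^{-\beta_L/2}$.
\end{itemize}
For large $X$ we have $\lambda_0\ge1/W$ at all times, so $\Gamma_0(t,x)\le e^{-x/W}$ for $x\ge W$. Thus $\psi(t)\le6W$, and the range $x>W^2$ contributes $o(1)$ to $\psi(t)$. Times within $3W^2$ of a phase boundary contribute $O(W^3/\Pi)=o(1)$ to $\Psi'$.

Consider the other times, and $x\le W^2$. All the integrals in (\ref{gamma}) then stay within the current phase, except for the one due to the stall of sensor $1$. The mean of $\lambda_1$ over a period is at most $1/(4KX)$. So in both phases the second term of $\Gamma_1$ is at most
\begin{equation}\label{save}
\frac{X^{-\beta_1}}{2Ks_1}\qquad\text{for }x\ge X^{1/2}.
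\end{equation}

In the first phase, $\Gamma_j\le e^{-x/(8s_j)}+b_j(x)$, where $b_j=Q_j/(4s_j)$ for $j\ne1$. The function $b_1$ equals $m_1/(4s_1)$ below $X^{1/2}$ and equals (\ref{save}) from there on. Lemma~\ref{lem2} gives
\[
\psi(t)\le3\Big(8+\sum_{l=0}^LI_l\Big)+o(1),\qquad I_l=\int_0^{8s_{l+1}}\prod_{j\le l}b_j(x)\,dx,
\]
where for $l=L$ we used that $b_0$ vanishes beyond $W$. Clearly $I_0\le2$. For $l\ge1$, the range $x<X^{\alpha_l/2}$ contributes at most $b_l(0)I_{l-1}=o(1)$. By (\ref{sl}) and (\ref{save}), the rest is at most $8\cdot2^{-l-1}$. Hence $\psi(t)\le48+o(1)$.

In the second phase, the added stalls raise each old $\Gamma_l$ by $O(1/X)$. So the range $x\le X^{1/2}$ contributes at most the old $\psi(t)$ plus $o(1)$. For larger $x$, the integrand obeys the following bounds, up to terms smaller than every power of $1/X$.
\begin{center}
\begin{tabular}{lll}
\hline
Range of $x$ & Sensors used & Bound\\
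\hline
$[X^{1/2},X^{3/2}]$ & $2$ and $3$ & $O(X^{-2})$\\
$[X^{3/2},X^{\alpha_2/2}]$ & $1$ & $O(X^{-\beta_1})$\\
$[X^{\alpha_l/2},X^{\alpha_{l+1}/2}]$, $2\le l\le L$ & $l$ & $O(X^{-\beta_l})$\\
$[X^{\alpha_{L+1}/2},W]$ & $0$ and $L$ & $O(X^{-3\beta_L/2})$\\
$[W,W^2]$ & $0$ & $0$\\
\hline
\end{tabular}
\end{center}
Since $\beta_l>\frac23\alpha_{l+1}$, each range contributes $o(1)$. The second phase consists of whole old periods. Therefore $\Psi'\le(1-1/K)\Psi+48/K+o(1)$, and a large $X$ proves the claim.
\end{IEEEproof}

Theorems~\ref{thm1}--\ref{thm3} together give the following.

\begin{corollary}\label{cor2}
For $n\ge2$, the supremum of $\Da/\Ds$ over $n$-sensor systems with $\Ds<\infty$ lies between $c\,(n/\ln n)^{1/4}$ and $2^{18}n^3$, where $c>0$ is an absolute constant. Over such systems with identical channels, it is bounded by an absolute constant.
\end{corollary}

\section{Examples}
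We evaluate the results in three cases. Here $\asymp$ denotes equality up to absolute constant factors.

\emph{Two arbitrary sensors.} This is the architecture of \cite{yang} with general service laws. Let
\[
\Phi=\min_{i\in\{1,2\}}\ \inf_{\tau>0}\Big\{\E[Y_i\min(Y_i,\tau)]+\frac{\E[Y_1Y_2\min(Y_1,Y_2)]}\tau\Big\}.
\]
The two expectations equal $\int_0^\tau Q_i$ and $\int_0^\infty Q_1Q_2$. So termination of (\ref{ladder}) implies $\Phi\le2a^2$, and $\Phi<a^2$ implies termination for some ordering. Theorem~\ref{thm1} gives $\Ds\asymp\Dp\asymp\sqrt\Phi$.

\emph{Identical exponential channels.} With unit mean, $\int_0^\infty Q^k\le2$, so (\ref{ladder2}) terminates at $M$. Hence $H(a_n)=1/n$, and $\Ds\asymp n^{-1/2}$. This agrees with the decay observed numerically for zero-wait sensors in \cite{multi}, and shows that no synchronized policy improves its order.

\emph{Identical channels with rare long services.} Let $Y=z$ with probability $1/z$, and $Y=0$ otherwise, where $z>2^{2^n}$. Then $m=1$ and $Q=1$ on $[0,z)$. For $a\ge2$, the recursion gives $\tau_k=a^{2^{k-1}}$, and it terminates by step $n$ exactly when $z\le a^{2^n}$. No $a<2$ terminates by step $n$. Thus
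\[
\Ds\asymp\Dp\asymp z^{2^{-n}},
\]
with sampling intervals proportional to $a,a^2,a^4,\dots$. In contrast, (\ref{idle}) and (\ref{busy}) show that an asynchronous policy with a common intensity $1/\tau$ has
\[
\Db\ge\frac{\max\{\tau,\ z\tau^{-n}\}}{n+1}\ge\frac{z^{1/(n+1)}}{n+1}.
\]
Already for two identical sensors, equal rates lose an unbounded factor as $z\to\infty$.

\section{Conclusion}
We bounded the optimal average AoI of redundant sensors with dedicated non-preemptive channels and local feedback, for arbitrary service laws of finite positive mean. With identical channels, independent Poisson sampling is optimal up to an absolute constant, provided the rates may differ. With non-identical channels, the worst-case value of a common clock is polynomial in the number of sensors. Its exact exponent, between $1/4$ and $3$, remains open, as does the best constant for identical channels.

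\end{document}
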